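\documentclass[letterpaper,10pt,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\gap}{gap}

\title{Optimal Safe Navigation in High-Dimensional Sphere Worlds:\\ A Two-Thirds Law for the Asymptotic Detour}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A point-mass robot has to travel between two points of $\R^n$ while avoiding finitely many disjoint balls of radius at most $r$. We determine, up to factors polynomial in $n$, the largest relative detour that such obstacles can force on a shortest path over distances much larger than $r$. It is $\Delta_n^{2/3}$, where $\Delta_n$ is the optimal sphere packing density. More precisely, two free points at distance $d$ are always joined by a safe path of length at most $(1+n^C\Delta_n^{2/3})d+n^Cr$, and some worlds require length $(1+n^{-C}\Delta_n^{2/3})d-r$ for arbitrarily large $d/r$, where $C$ is an absolute constant. The asymptotic detour is therefore exponentially small in the dimension, whereas the best earlier bound we know of for arbitrary radii is $O(1/n)$. If the radii differ by a factor of at most $\kappa$, the same statements hold with $\min\{\Delta_n^2\log(2\kappa),\Delta_n^{2/3}\}$ in place of $\Delta_n^{2/3}$. The path is constructed from the map, and the estimates are informative only for large $n$.
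\end{abstract}

\section{INTRODUCTION}
Euclidean spaces punctured by disjoint balls have been the reference model of feedback navigation since the navigation functions of \cite{KR} removed the local minima of artificial potentials \cite{Khatib}. Hybrid feedback later gave convergence from all initial conditions around a spherical obstacle in any dimension \cite{BBD}. Path length became a design objective in \cite{CBT1}, where the velocity is projected onto the cones enclosing the obstacles. In \cite{CBT2}, Cheniouni, Berkane and Tayebi obtained global stability together with shortest paths for one ball in $\R^n$, and proposed the extension to several obstacles. For one ball, they show that the motion can be kept in a plane, so the optimal length does not depend on $n$. For many balls, a basic question precedes the design of any controller: how short is the optimal path, and how much do the other $n-2$ dimensions help?

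Going around every ball that meets the straight segment multiplies the length by at most $\pi/2$. Better constants for planar packings were studied in \cite{LFT,GFT78}. In high dimension, G.~Fejes T\'oth \cite{GFT13} showed that the relative detour over long distances is $O(1/n)$ for balls of arbitrary bounded radii, and exponentially small for congruent balls. These are the closest results to ours, and we know of no improvement of the first one. The two cases differ because congruent balls fill an exponentially small part of space, while balls of many sizes can fill almost all of it. A path then has to bend at an unlimited number of scales, and small costs can add up. Related work addresses the metrics generated by convex obstacles \cite{KT} and navigation without a map \cite{PY}.

In this paper, we determine the worst asymptotic detour for every range of radii, up to factors polynomial in $n$. Each scale of obstacles can add about $\Delta_n^2$, where $\Delta_n$ is the sphere packing density. These contributions accumulate until they reach about $\Delta_n^{2/3}$, and then they saturate. The reason is that a robot sliding on one obstacle cannot be disturbed by smaller ones. Our path therefore seeks contact: whenever it has to bend at some scale, it also goes to graze a nearby obstacle that is not much smaller than that scale.

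Several ingredients are borrowed. Bending curves scale by scale, at a quadratic cost in length, is familiar from \cite{Jones,MTW}. Our selection rule is a form of the method of conditional expectations \cite{ES}. The lower bound uses a random forest with poor visibility, in the spirit of \cite{Alon}, and a thinning of the type introduced in \cite{Matern}. The new elements are the mechanism that creates the contacts, the charging of all the bending to these contacts, and the matching multiscale lower bound.

\section{Notations and Preliminaries}
The closed ball with center $x$ and radius $r$ is $\B(x,r)$, and $\omega_n$ is the volume of the unit ball of $\R^n$. Comparison with a double cone gives $\omega_{n-1}\le n\omega_n$. Logarithms are natural. The symbols $C,C_0,C_1,C_2,n_0$ denote absolute constants, and $C$ may change from line to line.

Curves are rectifiable. The \emph{excess} of a curve $\gamma$ is its length $\len\gamma$ minus the distance between its endpoints. By the triangle inequality, it is at least the sum of the excesses of any non-overlapping subcurves.

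A \emph{packing} is a locally finite family of pairwise disjoint closed balls. A point or a curve is \emph{safe} if it misses their interiors. The packing density $\Delta_n$ is the supremum of the densities of periodic packings of congruent balls in $\R^n$. It satisfies
\begin{equation}\label{eq:KL}
2^{-n}\le\Delta_n\le 2^{-(0.599+o(1))n}.
\end{equation}
The first inequality is the classical bound for saturated packings. The second is due to Kabatiansky and Levenshtein \cite{KL}, and is needed only in Section \ref{sec:num}.

A curve with safe endpoints can be made safe by the following \emph{bypass}. Follow the curve until it meets a ball not treated before. Replace the section that ends at its last point in that ball by a shortest arc on the boundary sphere, and continue from there. On a sphere of radius $r$, the arc over a chord of length $c$ exceeds $c$ by
\begin{equation}\label{eq:arc}
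2r\arcsin\frac{c}{2r}-c\le\min\Big\{\Big(\frac\pi2-1\Big)c,\ \frac{c^3}{7r^2}\Big\}.
\end{equation}
Indeed, the quotients of the left side by $c$ and by $c^3$ are largest at $c=2r$.

The packing density enters our upper bound through the following lemma.
\begin{lemma}\label{lem:density}
Let $R\ge1$. A finite packing with radii in $[\rho/R,\rho]$ and centers in a set $S$ has total volume at most
\[
2\e\,(1+n\log R)\,\Delta_n\vol\big(S+\B(0,4n^{3/2}\rho)\big).
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:density}.
\end{proof}

\section{Problem Formulation}
A \emph{sphere world} is a finite packing of obstacles $\mathcal O_i=\B(c_i,r_i)$ in $\R^n$, $n\ge2$. No further separation is assumed. The largest and smallest radii are $r_{\max}$ and $r_{\min}$, and the free space $\mathcal X$ is the set of safe points. The robot obeys
\begin{equation}\label{eq:dyn}
\dot x=u.
\end{equation}
Let $d_{\mathcal X}(x_0,x_d)$ be the length of a shortest safe path from $x_0\in\mathcal X$ to $x_d\in\mathcal X$. A controller that is optimal in the sense of \cite{CBT2} produces exactly this length, and no safe controller produces less. The bypass of the straight segment gives
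\begin{equation}\label{eq:trivial}
d_{\mathcal X}(x_0,x_d)\le\tfrac\pi2\|x_0-x_d\|.
\end{equation}

For $\kappa\in[1,\infty]$, the \emph{worst asymptotic detour} $\sigma_n(\kappa)$ is the infimum of the numbers $\sigma$ for which there is $A<\infty$ such that
\begin{equation}\label{eq:sigma}
d_{\mathcal X}(x_0,x_d)\le(1+\sigma)\|x_0-x_d\|+A\,r_{\max}
\end{equation}
for all sphere worlds in $\R^n$ with $r_{\max}/r_{\min}\le\kappa$ and all $x_0,x_d\in\mathcal X$. The additive term is needed already for one ball, whose antipodal points require a detour of $(\pi-2)r_{\max}$ in every dimension. Our objective is to compare $\sigma_n(\kappa)$ with
\begin{equation}\label{eq:Theta}
\Theta_n(\kappa):=\min\big\{\Delta_n^2\log(2\kappa),\ \Delta_n^{2/3}\big\},\qquad \Theta_n(\infty)=\Delta_n^{2/3}.
\end{equation}

\section{Sets Definition}\label{sec:sets}
In this section and the next one, $r_{\max}\le1$ and $n\ge n_0$, with $n_0$ sufficiently large. Put $m:=n-1$ and write $c_i=(t_i,y_i)\in\R\times\R^m$. The first coordinate is the direction of travel. We first construct the graph of a \emph{profile} $f:\R\to\R^m$, using the following objects.
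\begin{itemize}
\item The \emph{energy} of $f$ and its \emph{gap} at obstacle $i$ are
\[
E(f):=\int_\R\|f'\|^2,\qquad \gap_i(f):=\|f(t_i)-y_i\|-r_i.
\]
The \emph{contact set} is $\mathcal T(f):=\{i\mid\gap_i(f)=0\}$.

\item The \emph{weight} of obstacle $i$ is the truncated Newtonian potential
\[
\varphi_i(y):=\min\big\{1,(r_i/\|y-y_i\|)^{m-2}\big\},\qquad y\in\R^m.
\]
It is superharmonic, so its mean over a ball is at most its value at the center. Moreover, $\log\varphi_i$ is $(n/r_i)$-Lipschitz, and
\begin{equation}\label{eq:weightgap}
\varphi_i(f(t_i))\le1/\e\quad\Longrightarrow\quad\gap_i(f)\ge r_i/n.
\end{equation}
For a set $\mathcal N$ of obstacles, we write $\Phi(\mathcal N,f):=\sum_{i\in\mathcal N}\varphi_i(f(t_i))$.

\item Given $L\ge1$, the \emph{scales} are defined, for $k\ge0$, by
\[
R:=n^5,\qquad \rho_k:=2R^{-k},\qquad a_k:=n^3\rho_k,\qquad \ell_k:=La_k.
\]
\emph{Band} $k$ is the set of obstacles with $\rho_{k+1}\le r_i<\rho_k$. It will be avoided by lateral moves of amplitude $a_k$, spread over lengths of order $\ell_k$.
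\end{itemize}

A random lateral move makes the weight of a band small on average, wherever the profile was before.
\begin{lemma}\label{lem:mean}
Let $I$ be an interval of length at most $12\ell_k$, and let $g:I\to\R^m$ be $2$-Lipschitz. Let $\mathcal N$ be a set of obstacles of band $k$ with $t_i\in I$ and $\|g(t_i)-y_i\|\le2R^4a_k$. If $\xi$ is uniform in $\B(0,\alpha)\subset\R^m$, with $\alpha\ge a_k$, then
\[
\Ex\,\Phi(\mathcal N,g+\xi)\le n^{C_0}L\Delta_n .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:mean}.
\end{proof}
We now fix
\begin{equation}\label{eq:param}
Q:=R^5,\qquad p:=R^{-16},\qquad q:=R^{-27},\qquad L:=q\,n^{-C_0}\Delta_n^{-1},
\end{equation}
so that the bound of Lemma \ref{lem:mean} equals $q$. The construction assumes $L\ge R^4$. The dimensions excluded by our assumptions will be covered by \eqref{eq:trivial}.

\section{Control Design}\label{sec:design}
The profile is the limit of smooth, compactly supported profiles $f_0=0,f_1,f_2,\dots$. Round $k$ produces $f_{k+1}$ and deals with band $k$. There are two difficulties. First, consecutive bands are not separated in size, so one round could undo the previous one. The weights prevent this. Second, the energy must not grow with the number of rounds. For this purpose, we steer the profile into contact with selected obstacles through \emph{pursuits}.

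\subsection{State of the Construction}
Some obstacles will be \emph{abandoned}, that is, left to the final bypass. The others are \emph{live}. At the start of round $k$, we have a set $\mathcal W_k$ of live obstacles of band $k-1$, called \emph{watched}, and finitely many pursuits. Initially, all obstacles are live, none is watched, and there is no pursuit.

A pursuit has a fixed \emph{birth round} $b$ and a current \emph{target} obstacle $j$. In round $k$, its \emph{location} is $\tau:=t_j$, its \emph{zone} is $[\tau-\ell_k,\tau+\ell_k]$, and its \emph{direction} $\nu$ is the unit vector from $f_k(\tau)$ towards $y_j$. A live obstacle with $t_i$ in the zone is \emph{major} if $r_i\ge\rho_b$, and \emph{minor} if $\rho_k\le r_i<\rho_b$. The target may change from round to round, but only to a major obstacle.

We maintain the following conditions at the start of round $k$.
\begin{itemize}
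\item[(H1)] Every live, unwatched obstacle with $r_i\ge\rho_k$ has $\gap_i(f_k)\ge4a_k$.
\item[(H2)] For every interval $J$ of length at most $12\ell_k$, one has $\Phi(\{i\in\mathcal W_k\mid t_i\in J\},f_k)\le p$.
\item[(H3)] The locations of the pursuits born before round $k$ are at least $12\ell_k$ apart. For each of these pursuits, the target is major and has gap at most $5a_k$, the unwatched minor obstacles have gap at least $10a_k$, and
\begin{equation}\label{eq:H3}
\sum_{i\in\mathcal W_k,\ |t_i-\tau|\le\ell_k}\ \max_{0\le s\le7a_k}\varphi_i(f_k(t_i)+s\nu)\le p.
\end{equation}
\end{itemize}
By (H1), (H2) and \eqref{eq:weightgap}, all live obstacles with $r_i\ge\rho_k$ have a positive gap.

\subsection{One Round}
Write $a:=a_k$, $a':=a_{k+1}$ and $\ell:=\ell_k$.

\textbf{Step 1 (abandon).} Abandon the obstacles of band $k$ with $\|f_k'(t_i)\|>1$.

\textbf{Step 2 (start pursuits).} A \emph{candidate} is a live obstacle with $r_i\ge2a$ and $\gap_i(f_k)\le R^3a$. As long as some candidate has $t_i$ at distance at least $12\ell$ from all current locations, start a pursuit with this target and with $b=k$.

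\textbf{Step 3 (form cells).} Partition $\R$ into half-open \emph{cells} with lengths in $[6\ell,12\ell]$, in such a way that $[\tau-3\ell,\tau+3\ell)$ is a cell for each pursuit. A cell is \emph{active} if it is the cell of a pursuit, or if it contains $t_i$ for a live obstacle of band $k$ with $\gap_i(f_k)<4a$.

For each cell $I$, let $\mathcal W_I$ consist of the watched obstacles with $t_i\in I$ that are not major for any pursuit. If $I$ is active, let $\mathcal N_I$ consist of the live obstacles of band $k$ with $t_i\in I$ and $\|f_k(t_i)-y_i\|\le R^4a$. Otherwise, $\mathcal N_I:=\varnothing$.

\textbf{Step 4 (move).} Treat the active cells from left to right. For a cell $I$, take a smooth $\chi:\R\to[0,1]$ that equals $1$ on $I$ and vanishes at distance $\ell$ or more from $I$. If $I$ is the cell of a pursuit, take also a smooth $\psi:\R\to[0,1]$, supported in the zone, with $\psi(\tau)=1$. Both functions are chosen with first and second derivatives bounded by $C/\ell$ and $C/\ell^2$. The current profile $g$ is replaced by
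\begin{equation}\label{eq:move}
g_{\xi,s}:=g+\chi\,\xi+s\,\psi\,\nu,\qquad \|\xi\|\le a,\quad 0\le s\le S:=\gap_j(f_k)+2a,
\end{equation}
where $j$ is the target. The last term is the \emph{push}. It is absent in cells without a pursuit.

To select $(\xi,s)$, regard $\xi$ and $s$ as independent and uniform in their ranges. In the cell of a pursuit, define
\[
h(\xi,s):=\min_{i\text{ major}}\gap_i(g_{\xi,s}),\qquad \mathcal Z:=\{(\xi,s)\mid4a'\le h(\xi,s)\le5a'\}.
\]
Let $j^+=j^+(\xi,s)$ be the least index attaining the minimum. On $\mathcal Z$, let $\nu^+$ be the unit vector from $g_{\xi,s}(t_{j^+})$ towards $y_{j^+}$, and put
\[
Y(\xi,s):=\sum_{i\in\mathcal N_I}\ \max_{0\le z\le7a'}\varphi_i\big(g_{\xi,s}(t_i)+z\nu^+\big).
\]
Outside $\mathcal Z$, put $Y:=0$. In a cell without a pursuit, $\mathcal Z$ is the whole sample space and $Y:=0$.

Let $I^-$ and $I^+$ be the left and right neighbors of $I$. Select a point of $\mathcal Z$ at which each of the six quantities
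\begin{equation}\label{eq:six}
\Phi(\mathcal W_{I'},g_{\xi,s})\ \ (I'=I^-,I,I^+),\qquad \Phi(\mathcal N_{I'},g_{\xi,s})\ \ (I'=I^-,I),\qquad Y
\end{equation}
is at most $Q$ times its mean.

\textbf{Step 5 (update).} Let $f_{k+1}$ be the resulting profile, put $\mathcal W_{k+1}:=\bigcup_I\mathcal N_I$, and give each pursuit its new target $j^+$.

\subsection{The Input}\label{sec:input}
Choose coordinates in which $x_0=(0,0)$ and $x_d=(d,0)$, and ignore the obstacles with $t_i\notin[-1,d+1]$. Fix $\delta\in[0,\frac12]$. Run the construction for the \emph{shrunken} obstacles $\B(c_i,(1-\delta)r_i)$, and let $f:=\lim f_k$. Join $x_0$ to $(0,f(0))$ by a segment, follow the graph of $f$ over $[0,d]$, and join $(d,f(d))$ to $x_d$ by a segment. This curve misses the ignored obstacles. Let $\gamma_\delta$ be its bypass around the \emph{original} obstacles. The input $u$ in \eqref{eq:dyn} is the velocity of the safe curve $\gamma_\delta$, parametrized by arc length.

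\section{Main Result}
We first analyze the construction, and then build worlds in which it cannot be substantially improved. Lemmas \ref{lem:round}--\ref{lem:path} are stated under the assumptions of Section \ref{sec:sets}.

\begin{lemma}\label{lem:round}
The selection in Step 4 is always possible, and (H1)--(H3) hold for all $k\ge0$. This remains true if Step 2 is omitted in every round.
\end{lemma}
\begin{proof}
See Appendix \ref{app:round}.
\end{proof}

The next lemma contains the central estimate. It bounds the energy in terms of the contacts, independently of the number of scales.
\begin{lemma}\label{lem:profile}
The profiles $f_k$ converge uniformly to an absolutely continuous profile $f$ with $\sup\|f\|\le n^{C_1}$, and the following statements hold:
\begin{itemize}
\item[i)] Every obstacle that is never abandoned has $\gap_i(f)\ge0$.
\item[ii)] For every abandoned obstacle, there is an interval $J_i\supset[t_i-2r_i,t_i+2r_i]$ with $\int_{J_i}\|f'\|^2\ge|J_i|/4$.
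\item[iii)] $E(f)\le n^{C_1}\Delta_n\sum_{i\in\mathcal T(f)}r_i$.
\end{itemize}
If Step 2 is omitted, $r_{\max}/r_{\min}\le\kappa<\infty$, and all $t_i$ lie in an interval of length $D$, then the same conclusions hold with iii) replaced by
\begin{itemize}
\item[iv)] $E(f)\le n^{C_1}\big(1+D\Delta_n^2\log(2\kappa)\big)$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:profile}.
\end{proof}

A contact with a shrunken obstacle puts a piece of the graph inside the original obstacle. These pieces are disjoint, which limits the contacts.
\begin{lemma}\label{lem:path}
Let $f$ and $\gamma_\delta$ be as in Section \ref{sec:input}, with or without Step 2. Let $\mathcal T$ be the contact set of $f$ for the shrunken obstacles. Then
\begin{align}
\delta^{3/2}\sum_{i\in\mathcal T}r_i&\le2\delta(d+4)+2E(f),\label{eq:contacts}\\
\len\gamma_\delta&\le(1+8\delta)d+42E(f)+4n^{C_1}+3.\label{eq:length}
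\end{align}
\end{lemma}
\begin{proof}
See Appendix \ref{app:path}.
\end{proof}

For the lower bound, $n\ge2$ is arbitrary and $\mu:=1/(100n)$. We need a packing that blocks all long segments, but offers few balls to slide on along any one of them.
\begin{lemma}\label{lem:forest}
There are numbers $1\le\Lambda\le n^C/\Delta_n$ and $1\le M\le n^C$, and a periodic packing $\mathcal P$ of unit balls, such that:
\begin{itemize}
\item[i)] Every segment of length $\Lambda$ passes within distance $1-3\mu$ of a center.
\item[ii)] Every segment of length at most $\Lambda$ passes within distance $1+\mu$ of at most $M$ centers.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:forest}.
\end{proof}

We say that a packing \emph{forces the detour} $\sigma$ if its radii are at most $1$ and every safe curve $\gamma$, with any endpoints $x$ and $y$, satisfies
\begin{equation}\label{eq:force}
\len\gamma\ge(1+\sigma)\|x-y\|-1.
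\end{equation}
The next lemma shows that the detours forced at different scales add up, as long as their sum stays below a threshold.
\begin{lemma}\label{lem:stack}
There are $w,\eta,\sigma_*\in(0,\frac12]$, depending only on $n$, with
\[
\log(1/w)\le Cn,\qquad \eta\ge n^{-C}\Delta_n^2,\qquad \sigma_*\ge n^{-C}\Delta_n^{2/3},
\]
that have the following property. Let the packing $\mathcal Q$ force a detour $\sigma\in[0,\sigma_*]$. Let $\mathcal Q^+$ consist of $\mathcal P$ and of those balls of the scaled packing $w\mathcal Q$ that meet no ball of $\mathcal P$. Then $\mathcal Q^+$ forces the detour $\sigma+\eta$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:stack}.
\end{proof}

These lemmas combine into matching bounds.
\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following statements hold for all $n\ge2$ and $\kappa\in[1,\infty]$:
\begin{itemize}
\item[i)] In every sphere world in $\R^n$ with $r_{\max}/r_{\min}\le\kappa$, and for all $x_0,x_d\in\mathcal X$,
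\[
d_{\mathcal X}(x_0,x_d)\le\big(1+n^C\Theta_n(\kappa)\big)\|x_0-x_d\|+n^Cr_{\max}.
\]
\item[ii)] Some packing in $\R^n$, with finitely many distinct radii, all in $[1/\kappa,1]$, forces the detour $n^{-C}\Theta_n(\kappa)$.
\item[iii)] $n^{-C}\Theta_n(\kappa)\le\sigma_n(\kappa)\le n^C\Theta_n(\kappa)$. In particular,
\[
n^{-C}\Delta_n^{2/3}\le\sigma_n(\infty)\le n^C\Delta_n^{2/3}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{rem}
The exponent $2/3$ has a simple interpretation if polynomial factors are ignored. Among balls of radius $r$, a path must be deflected by about $r$ once per length $r/\Delta_n$, and each deflection costs about $r\Delta_n$. Suppose that smaller balls impose a relative detour $\sigma$. The robot can then profitably slide on a ball of radius $r$ over a length of about $r\sqrt\sigma$, which saves about $r\sigma^{3/2}$. A new scale stops being harmful when $\sigma^{3/2}$ reaches $\Delta_n$.
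\end{rem}

\begin{rem}
Theorem \ref{thm:main} concerns the optimal length. Its lower bound applies to every safe controller, whatever its memory or its knowledge of the map. Its upper bound applies to every controller that generates shortest paths. The input of Section \ref{sec:design} is a map-based, open-loop witness of that bound, and no new feedback law is claimed.
\end{rem}

\section{Numerical Consequences}\label{sec:num}
Combining Theorem \ref{thm:main} with \eqref{eq:KL} gives, as $n\to\infty$,
\begin{align*}
2^{-(2+o(1))n}&\le\sigma_n(1)\le2^{-(1.198+o(1))n},\\
2^{-(2/3+o(1))n}&\le\sigma_n(\infty)\le2^{-(0.399+o(1))n}.
\end{align*}
The remaining gaps in these exponents are those of the sphere packing problem: an exponential improvement for either problem gives one for the other. Whatever the true packing exponent is,
\[
\lim_{n\to\infty}\frac{\log\sigma_n(\infty)}{\log\Delta_n}=\frac23,\qquad
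\lim_{n\to\infty}\frac{\log\sigma_n(1)}{\log\sigma_n(\infty)}=3 .
\]
The transition between the two regimes in \eqref{eq:Theta} occurs at $\log(2\kappa)=\Delta_n^{-4/3}$. The constant $C$ given by the proofs is large and has not been optimized. The theorem does not improve \eqref{eq:trivial} in dimensions two and three, and we report no simulations.

\section{Conclusion}
Up to polynomial factors in the dimension, the worst asymptotic detour in a sphere world is $\Delta_n^2$ for congruent obstacles, grows in proportion to the number of scales, and saturates at $\Delta_n^{2/3}$. Over long distances, safety thus costs an exponentially small fraction of the path, even when the obstacles fill almost all of space. It remains open to find the least additive term compatible with this estimate, and the corresponding law for other convex shapes.

\section{APPENDIX}
\subsection{Proof of Lemma \ref{lem:density}}\label{app:density}
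Split the balls into at most $1+n\log R$ classes, within which the radii differ by a factor of at most $\e^{1/n}$. Shrink the balls of a class to their smallest radius. This divides their volume by at most $\e$.

Take a uniformly shifted grid of cubes of side $4n\rho$. Each ball lies in the interior of a cube with probability at least $1-n\cdot2\rho/(4n\rho)=1/2$. Fix a shift for which at least half of the balls of the class do so. The balls inside one cube fill at most a fraction $\Delta_n$ of it, since they can be repeated periodically. A cube containing a ball contains a point of $S$, and hence lies in $S+\B(0,4n^{3/2}\rho)$. Summing over the cubes and the classes proves the lemma.

\subsection{Proof of Lemma \ref{lem:mean}}\label{app:mean}
Write $a:=a_k$, $D_i:=\|g(t_i)-y_i\|$ and $\lambda:=4n^{3/2}\rho_k$. For $n\ge n_0$, one has $3\lambda\le a/n$. Let $D\ge a$. The centers with $D_i\le D$ lie in the tube $\{(t,y)\mid t\in I,\ \|y-g(t)\|\le D\}$. Extend $g$ by constants outside $I$. The $\lambda$-neighborhood of the tube lies in the tube of radius $D+3\lambda\le(1+1/n)D$ over an interval of length at most $13\ell_k$. Its volume is thus at most $13\e\,\ell_k\omega_mD^m$. Since $r_i^{m-2}\le\rho_{k+1}^{-3}r_i^n$, Lemma \ref{lem:density} gives
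\begin{equation}\label{eq:count}
\sum_{i\in\mathcal N,\ D_i\le D}r_i^{m-2}\le Cn^2(\log R)\,\Delta_n\ell_k\,\rho_{k+1}^{-3}D^m\le n^CL\Delta_n\,a^{-2}D^m.
\end{equation}

By Newton's theorem, the mean of $\|y+\xi\|^{2-m}$ over the sphere $\|\xi\|=s$ is $\max\{\|y\|,s\}^{2-m}$. Its mean over $\B(0,\alpha)$ is therefore at most $\min\{\|y\|^{2-m},\frac m2\alpha^{2-m}\}$. Hence
\[
\Ex\,\varphi_i(g(t_i)+\xi)\le m\,r_i^{m-2}\max\{D_i,a\}^{2-m}.
\]
Group the obstacles according to the least integer $j\ge0$ with $D_i\le a\e^{j/n}$. In group $j$, one has $\max\{D_i,a\}^{2-m}\le\e\,(a\e^{j/n})^{2-m}$. By \eqref{eq:count}, this group contributes at most $n^CL\Delta_n\e^{2j/n}$. Only $j\le1+n\log(2R^4)$ can occur, and $R=n^5$. Summing over $j$ proves the lemma.

\subsection{Proof of Lemma \ref{lem:round}}\label{app:round}
The conditions are vacuous for $k=0$. Assume that they hold at the start of round $k$. We call a pursuit \emph{new} if $b=k$, and \emph{old} otherwise. Every target is major and has radius at least $2a$. For an old pursuit, this is because $\rho_b\ge\rho_{k-1}=n^2a$. Moreover, $S\le7a$ for an old pursuit, and $S\le(R^3+2)a$ for a new one. At any point, at most two of the functions $\chi$ are nonzero. Within distance $2\ell$ of a location, only the move of the pursuit's own cell acts.

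\textbf{1) Size of the moves.} Whatever the selections, every partial sum $v$ of the moves of round $k$ satisfies
\begin{equation}\label{eq:size}
\|v\|\le2R^3a_k,\qquad\|v'\|\le CR^3/L,\qquad\|v''\|\le CR^3/(L\ell_k).
\end{equation}
Summing the last bound over the earlier rounds gives
\begin{equation}\label{eq:curv}
\|f_k''\|\le CR^3/(L\ell_k).
\end{equation}
If $\mathcal N_I\ne\varnothing$, then $\|f_k'\|\le1$ somewhere in $I$, by Step 1. Since $L\ge R^4$, the profile $g_{0,s}$ is then $2$-Lipschitz on $I$, for every $s$. Also, $\|g_{0,s}(t_i)-y_i\|\le2R^4a$ for $i\in\mathcal N_I$. Lemma \ref{lem:mean} therefore gives, for each fixed $s$ and each $\alpha\ge a$,
\begin{equation}\label{eq:fresh}
\int_{\B(0,\alpha)}F_s\le q\vol\B(0,\alpha),\qquad\text{where } F_s(\xi):=\Phi(\mathcal N_I,g_{0,s}+\xi).
\end{equation}
As $\chi=1$ on $I$, it follows that $\Ex\,\Phi(\mathcal N_I,g_{\xi,s})\le q$.

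\textbf{2) Probability of $\mathcal Z$.} Consider the cell of a pursuit. On its zone, $g_{\xi,0}=f_k+\xi$. For this profile, the unwatched major obstacles have gap at least $3a$, by (H1). By (H2), superharmonicity and Markov's inequality, the watched major obstacles have total weight at most $1/\e$ with probability at least $1-\e p\ge1/2$. In that event, \eqref{eq:weightgap} bounds their gaps from below by $\rho_k/n=na'$. Thus, $h(\xi,0)\ge5a'$ with probability at least $1/2$.

For $s=S$, one has $\|g_{\xi,S}(\tau)-y_j\|\le(r_j-2a)+a$, so $h(\xi,S)<0$ for every $\xi$. The function $h$ is $1$-Lipschitz in $s$. Whenever $h(\xi,0)\ge5a'$, the set of $s$ with $(\xi,s)\in\mathcal Z$ therefore has measure at least $a'$. Consequently,
\[
\mathbb P(\mathcal Z)\ge\frac{a'}{2S}\ge\frac1{4R^4}>\frac6Q .
\]
Each quantity in \eqref{eq:six} exceeds $Q$ times its mean with probability at most $1/Q$. The selection is thus possible. The same holds in cells without a pursuit, where $\mathbb P(\mathcal Z)=1$.

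\textbf{3) Mean of $Y$.} The direction $\nu^+$ depends on $\xi$, so \eqref{eq:fresh} does not apply directly. Fix $s$ and $z\in[0,7a']$. On $\mathcal Z_s:=\{\xi\mid(\xi,s)\in\mathcal Z\}$, define $T(\xi):=\xi+z\nu^+(\xi,s)$. With $o_i:=y_i-g_{0,s}(t_i)$, we have
\[
h(\xi,s)=\min_{i\text{ major}}\big(\|\xi-o_i\|-r_i\big).
\]
This formula extends $h(\cdot,s)$ to a $1$-Lipschitz function on $\R^m$. The map $T$ moves $\xi$ by $z$ towards $o_{j^+}$, which is at distance at least $\rho_k=n^2a'>z$. Hence $h(T\xi,s)=h(\xi,s)-z$, and $j^+(\xi,s)$ also attains the minimum at $T\xi$.

We claim that $T$ is injective. Suppose that $T\xi_1=T\xi_2=\zeta$, and let $i:=j^+(\xi_2,s)$. Then
\[
\|\xi_1-o_i\|-r_i\ge h(\xi_1,s)=h(\zeta,s)+z=\|\zeta-o_i\|-r_i+z.
\]
Since $\|\xi_1-\zeta\|=z$, equality holds in the triangle inequality. This forces $\xi_1=\zeta+z(\zeta-o_i)/\|\zeta-o_i\|=\xi_2$.

On each of the finitely many Borel sets where $j^+$ is constant, $T$ is the restriction of a smooth map with Jacobian
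\[
(1-z/\|\xi-o_{j^+}\|)^{m-1}\ge(1-7/n^2)^{n}\ge1/2.
\]
The image of $T$ lies in $\B(0,a+7a')$, whose volume is at most twice that of $\B(0,a)$. A change of variables and \eqref{eq:fresh} give
\[
\int_{\mathcal Z_s}F_s(T\xi)\,d\xi\le4q\vol\B(0,a).
\]
For $i\in\mathcal N_I$, the function $\log\varphi_i$ is $(n^4/a')$-Lipschitz. Each maximum in the definition of $Y$ is therefore at most $\e$ times the sum over the $7n^4+1$ multiples $z$ of $a'/n^4$ in $[0,7a']$. It follows that
\begin{equation}\label{eq:Y}
\Ex\,Y\le4\e(7n^4+1)q\le Rq.
\end{equation}

\textbf{4) Weights at the end of the round.} The weight of $\mathcal W_I$ is initially at most $p$. Only the moves of $I^-$, $I$ and $I^+$ can change it. The push of a neighboring cell vanishes on $I$. By superharmonicity and the selection rule, the move of a neighbor thus multiplies this weight by at most $Q$.

In the move of $I$ itself, the mean of this weight is at most its current value plus $p$. Indeed, superharmonicity applies directly outside the zone. For a new pursuit, $\mathcal W_I$ has no element in the zone. For an old pursuit, we average over $\xi$ for fixed $s$, and then use \eqref{eq:H3} and $S\le7a$. Hence
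\[
\Phi(\mathcal W_I,f_{k+1})\le Q^2(Q+1)p\le2/R\le1/\e.
\]
By \eqref{eq:weightgap}, every element of $\mathcal W_I$ ends the round with gap at least $\rho_k/n\ge10a'$.

In the same way, $\Phi(\mathcal N_I,f_{k+1})\le Q^2q\le p/2$. An interval of length at most $12\ell_{k+1}$ meets at most two cells, so (H2) holds for $k+1$.

\textbf{5) Gaps at the end of the round.} Major obstacles end with gap at least $4a'$, by the definition of $\mathcal Z$. We claim that every other live obstacle with $r_i\ge\rho_{k+1}$ and $i\notin\mathcal W_{k+1}$ ends with gap at least $10a'$. For those in $\mathcal W_k$, this was just shown. The remaining cases are the following:
\begin{itemize}
\item If $r_i\ge\rho_k$ and $t_i$ lies in no zone, the gap is at least $4a-2a$, by (H1).
\item If $r_i\ge\rho_k$ and $t_i$ lies in a zone, the obstacle is minor for an old pursuit. Its gap is at least $10a-8a$, by (H3).
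\item If the obstacle is in band $k$ and its cell is inactive, the gap is at least $4a-a$.
\item If the obstacle is in band $k$ and its cell $I$ is active, then $i\notin\mathcal N_I$. The gap is at least $R^4a-2R^3a-\rho_k\ge a$.
\end{itemize}
This proves the claim, and (H1) for $k+1$.

Finally, each location moves by at most $\ell$, so the new locations are at least $10\ell\ge12\ell_{k+1}$ apart. Each new zone lies within $2\ell$ of the old location, where the other cells do not act. The new target is live, has radius at least $\rho_b$, and has gap at most $5a'$. An obstacle that is minor in round $k+1$ was not major in round $k$: it is too small for its own pursuit and too far from the others. If it is unwatched, the claim applies to it. By \eqref{eq:Y}, the sum in \eqref{eq:H3} for round $k+1$ is at most $Y\le QRq\le p$. This proves (H3). The argument never requires that a pursuit be started, so it also applies when Step 2 is omitted.

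\subsection{Proof of Lemma \ref{lem:profile}}\label{app:profile}
By \eqref{eq:size}, the profiles converge uniformly, and
\begin{equation}\label{eq:tail}
\sup\|f-f_k\|\le3R^3a_k.
\end{equation}
Taking $k=0$ bounds $\sup\|f\|$. An obstacle is watched in at most one round, so item i) follows from (H1) as $k\to\infty$.

Suppose that obstacle $i$ is abandoned in round $k$, and take $J_i:=[t_i-\ell_k,t_i+\ell_k]$. Since $\|f_k'(t_i)\|>1$, the bounds \eqref{eq:curv} and \eqref{eq:tail} show that the increment of $f$ over $J_i$ has norm at least $(1-CR^3/L)|J_i|\ge|J_i|/2$. Once $f$ is known to be absolutely continuous, item ii) follows from the Cauchy--Schwarz inequality.

Let $A_k$ be the number of active cells in round $k$. The support of $v:=f_{k+1}-f_k$ has measure at most $14\ell_kA_k$. Integration by parts, \eqref{eq:size} and \eqref{eq:curv} give
\[
E(f_{k+1})-E(f_k)=\int\|v'\|^2-2\int v^\top f_k''\le CR^6L^{-1}A_ka_k.
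\]
We show below that $\sum_kA_ka_k$ is finite. By weak compactness and lower semicontinuity in $L^2$, the limit $f$ is then absolutely continuous, and
\begin{equation}\label{eq:energy}
E(f)\le CR^6L^{-1}\sum_kA_ka_k.
\end{equation}

The location of a pursuit moves by at most $\ell_k$ in round $k$. It therefore converges, and its total displacement from round $k$ on is at most $2\ell_k$. Since there are finitely many obstacles, some obstacle $j$ is the target infinitely often. Then $t_j$ is the limiting location and $r_j\ge\rho_b$. Moreover, $j\in\mathcal T(f)$, by (H3) and item i).

We claim that every active cell of round $k$ is within distance $3\ell_k$ of some $t_j$ with $j\in\mathcal T(f)$ and $r_j\ge\rho_{k+2}$. By the previous paragraph, it suffices to find a pursuit located within $\ell_k$ of the cell in one of the rounds $k$, $k+1$, $k+2$. This is immediate for the cell of a pursuit. Otherwise, the cell contains $t_i$ for a live obstacle of band $k$ with $\gap_i(f_k)<4a_k$. If $t_i$ lies in a zone in round $k$ or $k+1$, we are done. If not, no push acts at $t_i$ in these rounds, and
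\[
\gap_i(f_{k+2})\le6a_k+2a_{k+1}\le R^3a_{k+2},\qquad r_i\ge\rho_{k+1}\ge2a_{k+2}.
\]
Thus $i$ is a candidate in round $k+2$. After Step 2 of that round, some location is within $12\ell_{k+2}\le\ell_k$ of $t_i$. This proves the claim.

For given $j$ and $k$, at most three cells are within $3\ell_k$ of $t_j$. Consequently,
\[
\sum_kA_ka_k\le3\sum_{j\in\mathcal T(f)}\ \sum_{k:\,\rho_{k+2}\le r_j}a_k\le6n^3R^2\sum_{j\in\mathcal T(f)}r_j.
\]
Together with \eqref{eq:energy} and \eqref{eq:param}, this proves item iii).

If Step 2 is omitted, then $A_k=0$ unless band $k$ is nonempty. There are at most $2+\log\kappa\le3\log(2\kappa)$ nonempty bands, and for each of them $A_k\le2+D/(6\ell_k)$. Hence $\sum_kA_ka_k\le4a_0+D\log(2\kappa)/L$, and \eqref{eq:energy} gives item iv).

\subsection{Proof of Lemma \ref{lem:path}}\label{app:path}
In this proof, $r_i$ denotes the original radius. Let $\delta>0$ and $i\in\mathcal T$. Starting at $t_i$, increase $t$ until either $t-t_i=\sqrt\delta\,r_i/2$ or $\|f(t)-f(t_i)\|=\delta r_i/2$. Call the resulting interval $K_i$. Since $(1-\delta/2)^2+\delta/4<1$, the graph of $f$ over $K_i$ lies in $\mathcal O_i$. The intervals $K_i$ are therefore disjoint, and they lie in $[-2,d+2]$. For either stopping condition,
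\[
\int_{K_i}\big(\delta+\|f'\|^2\big)\ge\tfrac12\delta^{3/2}r_i,
\]
where the second case uses the Cauchy--Schwarz inequality. Summing over $i$ proves \eqref{eq:contacts}, which is trivial for $\delta=0$.

Before the bypass, the curve has length at most $d+E(f)/2+2n^{C_1}$. Each replacement adds at most the difference between the arc and the chord of the replaced section, and these sections do not overlap. By \eqref{eq:arc}, the sections contained in the two end segments add at most $2n^{C_1}$. At most two sections pass through a junction between an end segment and the graph, and they add at most $2(\pi-2)<3$.

Every other nontrivial section is the graph over an interval $J$. Put $E_J:=\int_J\|f'\|^2$. Its chord has length $c\le|J|+E_J/2$.

\textbf{Case 1}: The obstacle is abandoned. Then $J\subset[t_i-r_i,t_i+r_i]\subset J_i$, since $\delta\le1/2$. A finite family of intervals has a subfamily with the same union that covers no point more than twice. By Lemma \ref{lem:profile}, the union of the $J_i$ thus has measure at most $8E(f)$. All these sections together add at most $9E(f)$.

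\textbf{Case 2}: The obstacle is not abandoned. We show that the section adds at most $8\delta|J|+32E_J$. If $E_J\ge|J|$, then $(\pi/2-1)c\le E_J$, and we are done. Otherwise, translate and scale so that the obstacle is the unit ball centered at the origin. Put $\theta:=|J|$ and $\beta:=E_J/\theta<1$. Then $f$ oscillates by at most $\theta\sqrt\beta$ on $J$, and $c\le\sqrt2\,\theta$. At both endpoints of $J$, one has $\|f(t)\|=\sqrt{1-t^2}$.

If $0\notin J$, these two values differ by at least $\theta^2/2$, so $\theta^2\le4\beta$. If $0\in J$, one of them is at most $1-\theta^2/8$, whereas $\|f(0)\|\ge1-\delta$ by Lemma \ref{lem:profile}. Thus
\[
\theta^2/8-\delta\le\theta\sqrt\beta\le\theta^2/16+4\beta.
\]
In both situations, $\theta^2\le16\delta+64\beta$. By \eqref{eq:arc}, the added length is at most $c^3/7\le\theta^3/2\le8\delta|J|+32E_J$, as required.

Adding all the contributions proves \eqref{eq:length}.

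\subsection{Proof of Lemma \ref{lem:forest}}\label{app:forest}
Put $H:=3n$, $D:=20n^2$, $\Lambda:=Kn^2D/\Delta_n$ and $T:=\lceil5\Lambda\rceil$, where $K$ is a large absolute constant. Take a periodic packing of unit balls with density at least $\Delta_n/2$, and translate it uniformly at random. Its set of centers has a constant intensity $\iota$, with $\Delta_n/2\le\iota\omega_n\le\Delta_n$.

Attach to each $z\in\Z^n$ a copy $Y_z$ of this random set and a uniform label in $[0,1]$. Take these data $T\Z^n$-periodic and otherwise independent. Retain a point $c\in z+Y_z$ if $\|c-z\|_\infty\le H$ and $z$ has the strictly largest label among the points $z'\in\Z^n$ with $\|c-z'\|_\infty\le H+2$.

Two retained points coming from distinct $z$ and $z'$ are more than $2$ apart, since otherwise each of the two labels would exceed the other. The retained points are thus the centers of a periodic packing $\mathcal P$ of unit balls. Their intensity at any point is at most $\iota$, and at least $\iota(2H)^n/(2H+5)^n\ge\iota/\e$.

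The retained points in a set depend only on the data within distance $\sqrt n(H+2)$ of that set, and $D>4+2\sqrt n(H+2)$. Consider subsets of a segment of length at most $3\Lambda$ that are pairwise at least $D$ apart. The configurations in their $2$-neighborhoods depend on disjoint sets of data, also modulo $T\Z^n$. They are therefore independent.

Fix a segment with length in $[\Lambda/2,2\Lambda]$, and choose on it at least $\Lambda/(2D)$ points spaced $D$ apart. At most one center can be within $1-4\mu$ of a given point, and there is one with probability at least $(\Delta_n/2\e)(1-4\mu)^n\ge\Delta_n/6$. Hence, the segment passes within $1-4\mu$ of a center, except with probability at most $\exp(-Kn^2/12)$.

Next, fix a segment of length at most $2\Lambda$. Cover it by at most $3\Lambda/D$ consecutive collinear pieces of length $D$. Call a piece \emph{occupied} if it is within $1+2\mu$ of a center. This has probability at most
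\[
\iota(1+2\mu)^n(\omega_n+D\omega_{n-1})\le4nD\Delta_n.
\]
The number $X$ of occupied pieces of even rank is a sum of independent indicators, with mean at most $M_0:=12Kn^3D$. Thus $\mathbb P(X\ge3M_0)\le\e^{-3M_0}\,\Ex\,\e^X\le\e^{-M_0}$. The same holds for odd ranks. Except with probability at most $2\e^{-M_0}$, at most $6M_0$ pieces are occupied.

The centers within $1+2\mu$ of one piece lie in $D+3$ slabs of unit thickness orthogonal to it. Those in one slab lie in a ball of squared radius $(1+2\mu)^2+1/4\le3/2$. If there are $k$ of them, Blichfeldt's argument \cite{Blichfeldt} gives
\[
2k(k-1)\le\sum_{i<j}\|c_i-c_j\|^2\le\tfrac32k^2,
\]
so $k\le4$. Outside the exceptional event, the segment is thus within $1+2\mu$ of at most $M:=24M_0(D+3)$ centers.

Apply these estimates to the segments of length at most $2\Lambda$ with endpoints in the grid $(\mu/n)\Z^n$. Modulo $T\Z^n$, their number is at most
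\[
(100n^2T)^{2n}\le\exp\big(Cn(n+\log K)\big),
\]
where we used $\Delta_n\ge2^{-n}$, and where this $C$ does not depend on $K$. For large $K$, the union bound gives a realization in which no exceptional event occurs. Every segment of length at most $\Lambda$ becomes a grid segment when its endpoints are moved by at most $\mu$. This proves items i) and ii).

\subsection{Proof of Lemma \ref{lem:stack}}\label{app:stack}
Put
\[
\varepsilon_0:=\frac{\mu^2}{\Lambda},\qquad\eta:=\frac{\varepsilon_0}{4\Lambda},\qquad\sigma_*:=\frac1{16}\Big(\frac{\varepsilon_0}M\Big)^{2/3},\qquad w:=\frac{\mu\varepsilon_0}{36M\Lambda}.
\]
These numbers have the stated sizes, by Lemma \ref{lem:forest} and $\Delta_n\ge2^{-n}$. Let $\gamma$ be safe for $\mathcal Q^+$, with endpoints at distance $d$. We may assume that $\len\gamma\le2d$.

\textbf{1) A coarse curve.} Enlarge the balls of $\mathcal P$ to radius $1+2w$. The enlarged balls contain all the deleted balls of $w\mathcal Q$. Follow $\gamma$. Whenever it meets an enlarged ball not used before, mark the section that ends at its last point in that ball, and continue from there. This gives $N$ marked sections, associated with distinct balls. The rest of $\gamma$ is safe for $w\mathcal Q$.

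Cut the unmarked part into at most $2d/\mu+N+1$ subcurves of length at most $\mu$, and replace each by its chord. By the scaled form of \eqref{eq:force}, a subcurve with a chord of length $c$ has length at least $(1+\sigma)c-w$.

Replace the $i$-th marked section by two radial segments of length at most $2w$, joined by a shortest arc of the corresponding unit sphere. Let $\theta_i\in[0,\pi]$ be the length of this arc. Radial projection from the exterior of a ball onto its boundary is $1$-Lipschitz, so the marked section has length at least $\theta_i$.

The resulting curve $\Gamma$ has the same endpoints as $\gamma$, and stays at distance at least $1-\mu$ from all centers of $\mathcal P$. Let $\varepsilon:=\len\Gamma-d$ be its excess. The chords have total length at least $\len\Gamma-\sum_i\theta_i-4wN$. Since $\sigma\le1$, we obtain
\begin{equation}\label{eq:coarse}
\len\gamma\ge(1+\sigma)d+\varepsilon-\sigma\sum_{i=1}^N\theta_i-9wN-\frac{2wd}\mu-w.
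\end{equation}

\textbf{2) Bending and contacts.} Consider a curve with excess at most $\varepsilon_0$ and a chord of length at most $\Lambda$. It lies in an ellipsoid whose foci are its endpoints and whose minor semi-axis is at most $\frac12\sqrt{2\Lambda\varepsilon_0+\varepsilon_0^2}\le\mu$. Its projection onto the line of the chord covers the chord, and a point that projects beyond an endpoint is within $\varepsilon_0$ of that endpoint. The curve and its chord are thus at Hausdorff distance at most $\mu$.

It follows that a subcurve of $\Gamma$ with excess at most $\varepsilon_0$ has a chord shorter than $\Lambda$. Otherwise, an initial part of it would have a chord of length exactly $\Lambda$. By item i) of Lemma \ref{lem:forest}, $\Gamma$ would then pass within $1-2\mu$ of a center, which is impossible.

Cut $\Gamma$ into $k$ consecutive pieces, each with excess exactly $\varepsilon_0$ except for the last, whose excess is at most $\varepsilon_0$. Then $k\varepsilon_0\le\varepsilon+\varepsilon_0$ and $d\le k\Lambda$. The center associated with each marked section is within $1+\mu$ of one of the $k$ chords. Item ii) of Lemma \ref{lem:forest} gives $N\le kM$. Hence
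\begin{equation}\label{eq:bend}
\varepsilon+\varepsilon_0\ge\frac{\varepsilon_0d}\Lambda=4\eta d,\qquad N\le\frac M{\varepsilon_0}(\varepsilon+\varepsilon_0).
\end{equation}

\textbf{3) Balance.} The $i$-th arc has excess $\theta_i-2\sin(\theta_i/2)\ge\theta_i^3/28$, so $\sum_i\theta_i^3\le28\varepsilon$. By H\"older's inequality and \eqref{eq:bend},
\[
\sigma\sum_i\theta_i\le\sigma_*N^{2/3}(28\varepsilon)^{1/3}\le\frac{\varepsilon+\varepsilon_0}4 .
\]
The choice of $w$ gives $9wN\le(\varepsilon+\varepsilon_0)/4$ and $2w/\mu\le\eta$. Substituting in \eqref{eq:coarse} and using \eqref{eq:bend}, we conclude that
\[
\len\gamma\ge(1+\sigma)d+\frac{\varepsilon+\varepsilon_0}2-\varepsilon_0-\eta d-w\ge(1+\sigma+\eta)d-1.
\]

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\textbf{Item i).} Scale so that $r_{\max}=1$, and put $d:=\|x_0-x_d\|$ and $\delta:=(4n^{C_1}\Delta_n)^{2/3}$. There is an absolute constant $C_2$ such that $\Delta_n\le n^{-C_2}$ implies $L\ge R^4$ and $\delta\le1/2$. Note that $\Theta_n(\kappa)\ge\Delta_n^2\log2$. If $n<n_0$ or $\Delta_n>n^{-C_2}$, then $n^C\Theta_n(\kappa)\ge1$ for a large absolute $C$, and \eqref{eq:trivial} proves the claim.

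Otherwise, apply the construction of Section \ref{sec:input} with this $\delta$. Item iii) of Lemma \ref{lem:profile} and \eqref{eq:contacts} give
\[
E(f)\le\tfrac14\delta^{3/2}\sum_{i\in\mathcal T}r_i\le\tfrac12\delta(d+4)+\tfrac12E(f).
\]
Since $E(f)$ is finite, $E(f)\le\delta(d+4)$. By \eqref{eq:length},
\[
d_{\mathcal X}(x_0,x_d)\le(1+50\delta)d+n^C\le\big(1+n^C\Delta_n^{2/3}\big)d+n^C.
\]
If $\kappa<\infty$, apply the construction a second time, with $\delta=0$ and without Step 2. Item iv) of Lemma \ref{lem:profile}, with $D=d+2$, and \eqref{eq:length} give
\[
d_{\mathcal X}(x_0,x_d)\le d+n^C\Delta_n^2\log(2\kappa)(d+2)+n^C.
\]
This estimate is needed only when $\Delta_n^2\log(2\kappa)\le\Delta_n^{2/3}\le1$. In that case, its terms that do not involve $d$ add up to at most $n^C$. Item i) follows.

\textbf{Item ii).} The empty packing forces the detour $0$. Starting from it, apply Lemma \ref{lem:stack} a total of
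\[
J:=1+\Big\lfloor\min\Big\{\frac{\log\kappa}{\log(1/w)},\ \frac{\sigma_*}\eta\Big\}\Big\rfloor
\]
times. This is allowed because $(J-1)\eta\le\sigma_*$. The resulting packing has its radii in $\{1,w,\dots,w^{J-1}\}\subset[1/\kappa,1]$. It forces the detour
\[
J\eta\ge\min\Big\{\eta\max\Big\{1,\frac{\log\kappa}{Cn}\Big\},\ \sigma_*\Big\}\ge n^{-C}\Theta_n(\kappa).
\]

\textbf{Item iii).} The upper bound follows from item i). For the lower bound, take the packing of item ii) and two safe points $x_0,x_d$ at an arbitrarily large distance $d$. The balls that meet $\B(x_0,2d)$ form a sphere world with $r_{\max}\le1$ and $r_{\max}/r_{\min}\le\kappa$. A safe path from $x_0$ to $x_d$ in this world either has length at least $2d$, or is safe for the whole packing. In both cases, its length is at least $(1+n^{-C}\Theta_n(\kappa))d-1$. Letting $d\to\infty$ in \eqref{eq:sigma} completes the proof.

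\end{document}
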